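\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Nor{\mathcal{N}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\U{\mathcal{U}}
\def\I{\mathrm{I}}
\def\m{\mathrm{m}}
\def\e{\varepsilon}
\def\Sph{\mathcal{G}_{(\cdot\mathrm{I})}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Cluster Reduction in Cross-Entropy Clustering:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
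Tabor and Spurek proved that cross-entropy clustering (CEC) with a fixed covariance removes superfluous clusters by itself. Two clusters whose means are at Mahalanobis distance less than $\sqrt{\ln 16}$ should always be glued, and so the optimal number of clusters is at most a packing number of the convex hull of the data. We show that {\em this theorem follows from the definition of the cost and the inequality $(p+q)^2\geq 4pq$}. The proof needs no formula for the optimal cost, no covariances of clusters and no study of the entropy function.

We also derive the costs of Gaussian, spherical and fixed covariance CEC from one inequality, which gives the affine invariance of Gaussian CEC and the exact gluing criteria. The best constant in the reduction theorem turns out to be $\sqrt{2\ln 16}$.
\end{abstract}

\begin{keyword}
clustering \sep cross-entropy \sep number of clusters
\end{keyword}

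\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Motivation}

Every clustering method has to decide how many groups to use. The cost functions of k-means and EM cannot make this decision, because an additional cluster never makes their optimum worse. Cross-entropy clustering, introduced by Tabor and Spurek \cite{TS} and closely related to classification EM \cite{CG}, behaves differently. Each point pays for the name of its cluster, so a cluster survives only if it repays this expense.

The paper \cite{TS} does not label any statement as its main theorem. We take it to be the {\em reduction theorem}, which makes the automatic removal of clusters rigorous \cite[Corollaries 4.2 and 4.3, Proposition 4.1]{TS}.\footnote{Numbers of statements, and the corrections in Remark \ref{rem:corr}, refer to the arXiv version of \cite{TS}.} It says that for Gaussians with a fixed covariance, clusters with close means should be glued, and consequently bounded data have an explicitly bounded number of optimal clusters. The other principal result of \cite{TS} is the formula for the cost of Gaussian CEC, with its affine invariance. We prove this as well.

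The original proof of the reduction theorem has five stages. One computes the cross-entropy with respect to a Gaussian, optimizes the weights of the clusters, finds the covariance of a union, and combines these into the exact gain from gluing. Finally one minimizes the quotient of the binary entropy by $p(1-p)$, by examining the fourth derivative of the numerator of its second derivative. The last stage can be replaced by an inequality of Tops\o e \cite{To}, which leaves the other four in place. This is the shortest earlier route to the theorem that we know.

Finiteness of the number of clusters has also been studied under other names. CEC with a fixed covariance is the Lagrangian form of entropy-constrained quantization \cite{CLG}, for which Gy\"orgy, Linder, Chou and Betts \cite{GLCB} proved that optimal quantizers of light-tailed sources are finite. Rajkowski \cite{Ra} obtained the same functional as a limit for Dirichlet process mixtures, and showed that the most probable partitions of bounded data have boundedly many clusters. Closest to our argument is that of Dumont \cite[Theorem 4.1, Lemma 4.4]{Du}. For compact families of densities with values in $[1/C,C]$, he merges a cluster into the heaviest one and deduces a lower bound, in terms of $C$, on the masses of optimal clusters. We use a move of the same kind, but apply it to an arbitrary pair of clusters with arbitrary weights, and obtain the separation of their means.

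\subsection{Main idea}

To prove that gluing is profitable we do not have to find the best code for the glued cluster. One good code is enough, and one is already at hand: {\em the lighter cluster takes over the density of the heavier one, and their weights $p_1,p_2$ are added.} Measured per unit mass of the lighter cluster, this has two effects:
\begin{itemize}
\item the names of the clusters become cheaper by at least $\ln\frac{(p_1+p_2)^2}{p_1p_2}\geq\ln 4$, that is by two bits;
\item the points become more expensive by $\frac12\|\m_1-\m_2\|_\Sigma^2$, where $\m_1,\m_2$ are the two means.
\end{itemize}
The gain exceeds the loss whenever $\|\m_1-\m_2\|_\Sigma^2<\ln 16$, which is exactly the condition of Tabor and Spurek.

\begin{example}
If data lying in an interval of length $\ell$ are clustered by Gaussians of variance $\sigma^2$, then an optimal partition has at most $1+\ell/(\sigma\sqrt{\ln 16})$ clusters.
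\end{example}

\subsection{Contents of the paper}

In the second section we define the cost and compute the loss described above (Observation \ref{obs:affine}). In the third we estimate the gain, for arbitrary subdensities (Lemma \ref{lem:two}). The last section opens with the reduction theorem (Theorem \ref{thm:main}), whose proof uses only these two statements.

The rest of the last section is not needed for that proof. We obtain there the formulas for the cost, the affine invariance and the three exact gluing criteria of \cite{TS}, two of which need a small correction. We finish with the best constant in the reduction theorem. No result of \cite{TS} is used in any proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cross-entropy}

\subsection{Codes and their cost}

Throughout, $\mu$ is a probability measure on $\R^N$ with finite second moment. For a measurable set $U$ with $\mu(U)>0$ we write $\mu_U$ for the normalized restriction of $\mu$ to $U$, and $\m_U$, $\Sigma_U$ for the mean and covariance of $\mu_U$.

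A {\em $\mu$-partition} is a finite\footnote{Infinite partitions are treated in Remark \ref{rem:inf}.} sequence $\U=(U_i)_{i=1}^k$ of pairwise disjoint measurable sets, called {\em clusters}, whose union has full measure. Null sets contribute nothing to the cost, so we discard them and assume that $\mu(U_i)>0$. We abbreviate $\m_i=\m_{U_i}$ and $\Sigma_i=\Sigma_{U_i}$. To {\em glue} two clusters is to replace them by their union. A {\em subdensity} is a nonnegative measurable function on $\R^N$ with integral at most one.

\begin{definition}
Let $\F$ be a family of subdensities. A {\em code} for $\U$ consists of weights $p_i>0$ with $\sum_i p_i=1$ and of functions $f_i\in\F$. Its {\em length} is
$$
L(p,f):=-\sum_{i=1}^k\int_{U_i}\ln(p_if_i)\,d\mu .
$$
The {\em cost} $h_\mu(\F;\U)$ is the infimum of the lengths of all codes for $\U$. A $\mu$-partition of minimal cost is called {\em optimal}.
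\end{definition}

This cost is by definition the cross-entropy $H^{\times}\big(\mu\|\biguplus_{i=1}^k(\F|U_i)\big)$ minimized in \cite{TS}.

\subsection{Gaussian families}

For a symmetric positive definite matrix $\Sigma$ we put $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$ and
$$
\Nor(c,\Sigma)(x)=\det(2\pi\Sigma)^{-1/2}\exp\big(-\tfrac12\|x-c\|_\Sigma^2\big).
$$
As in \cite{TS}, $\G$ is the family of all such densities, $\G_\Sigma$ consists of those with covariance $\Sigma$, and $\Sph=\bigcup_{s>0}\G_{s\I}$. The price of a misplaced center is given by the following form of the classical Huygens--Steiner identity.

\begin{observation}\label{obs:affine}
For every $c\in\R^N$,
$$
\int\ln\frac{\Nor(\m_U,\Sigma)}{\Nor(c,\Sigma)}\,d\mu_U=\tfrac12\|\m_U-c\|_\Sigma^2 .
$$
\end{observation}

\begin{proof}
The integrand $\frac12\|x-c\|_\Sigma^2-\frac12\|x-\m_U\|_\Sigma^2$ is affine in $x$, so its mean equals its value at $x=\m_U$.
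\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Removing a coding subdensity}

In this section $\F$ is arbitrary, and the weights need not be related to the masses of the clusters.

\begin{lemma}\label{lem:two}
Consider a code $(p_i,f_i)_{i=1}^k$ of finite length $L$. Assume that $\mu(U_1)\geq\mu(U_2)$ and that $\ln f_1$ is $\mu$-integrable on $U_2$. Glue $U_1$ and $U_2$, give the union the weight $p_1+p_2$ and the subdensity $f_1$, and keep the rest of the code. Then the new length $L'$ satisfies
$$
L-L'\geq\mu(U_2)\Big[\ln 4-\int\ln\frac{f_2}{f_1}\,d\mu_{U_2}\Big].
$$
\end{lemma}

\begin{proof}
By the definition of length,
$$
L-L'=\mu(U_1)\ln\frac{p_1+p_2}{p_1}+\mu(U_2)\ln\frac{p_1+p_2}{p_2}-\int_{U_2}\ln\frac{f_2}{f_1}\,d\mu .
$$
The first logarithm is positive and $\mu(U_1)\geq\mu(U_2)$. Hence the first two terms add up to at least
\[
\mu(U_2)\ln\frac{(p_1+p_2)^2}{p_1p_2}\geq\mu(U_2)\ln 4. \qedhere
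\]
\end{proof}

When $p_i=\mu(U_i)$, the estimate of the first two terms is the known fact that the binary entropy is at least $2\min(p,1-p)$ bits, see Hellman and Raviv \cite{HR}. Having it for all weights is what allows us to skip their optimization.

\begin{remark}
The lemma limits the number of clusters for non-Gaussian families too. Suppose that $\F$ is a union of $n$ subfamilies, and that $f<4g$ $\mu$-almost everywhere whenever $f,g$ belong to the same subfamily. In a code of finite length with more than $n$ clusters, two clusters use the same subfamily. For them $|\ln(f_2/f_1)|<\ln4$ almost everywhere, so the lemma gives a strictly shorter code with fewer clusters. Such an $n$ exists whenever $\{\ln f:f\in\F\}$ is totally bounded in the supremum norm on the support of $\mu$; compare \cite[Theorem 4.1]{Du}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Clustering by Gaussian families}

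\subsection{Fixed covariance}

We can now prove the reduction theorem of Tabor and Spurek.

\begin{theorem}\label{thm:main}
Consider clustering with respect to $\G_\Sigma$, and let $\e=\sqrt{\ln16}$.

a) If two clusters of a $\mu$-partition satisfy $\|\m_i-\m_j\|_\Sigma<\e$, then gluing them strictly decreases the cost.

b) Let $\mu$ be concentrated on a bounded convex set $V$. Let $n$ be the maximal cardinality of an $\e$-net in $V$, that is of a subset whose distinct points are at $\|\cdot\|_\Sigma$-distance at least $\e$. Then every $\mu$-partition with more than $n$ clusters can be glued into a strictly cheaper one with $n$ clusters. In particular, an optimal partition has at most $n$ clusters.

c) Let the support of $\mu$ have diameter $d$, and let $\Sigma=s\I$ with $s>d^2/\e^2$. Then a single cluster is strictly cheaper than any $\mu$-partition with $k>1$ clusters.
\end{theorem}

\begin{proof}
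a) Call the two clusters $U_1,U_2$, with $\mu(U_1)\geq\mu(U_2)$. By Observation \ref{obs:affine}, replacing each $f_i$ by $\Nor(\m_i,\Sigma)$ does not lengthen a code, so the cost is the infimum over codes with these densities. It is finite, as the densities are bounded. For each such code, Lemma \ref{lem:two} and Observation \ref{obs:affine} (with $U=U_2$ and $c=\m_1$) give a code for the glued partition which is shorter by at least
$$
\mu(U_2)\big[\ln4-\tfrac12\|\m_1-\m_2\|_\Sigma^2\big]>0 .
$$
This number does not depend on the weights, so the infimum drops by at least as much.

b) All the means lie in $V$, since $V$ is convex.\footnote{This standard fact does not require $V$ to be closed. If the mean were outside $V$, some hyperplane through it would have $V$ on one side. The measure would then be concentrated on that hyperplane, and we conclude by induction on the dimension.} As long as there are more than $n$ clusters, two of them have means closer than $\e$, and we glue them by a).

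c) The convex hull of the support has $\|\cdot\|_{s\I}$-diameter $d/\sqrt s<\e$, so b) applies with $n=1$.
\end{proof}

\begin{remark}\label{rem:inf}
Nothing is gained by allowing $k=\infty$. The proof of a) is valid for every countable partition of finite cost, so in b) an infinite partition is never optimal. The strict inequality in c) persists too. Indeed, we may assume that the cost is finite, and after one gluing it suffices to prove the weak inequality. In a code with $f_i=\Nor(\m_i,s\I)$, turn $T_r=\bigcup_{i>r}U_i$ into one cluster with weight $\sum_{i>r}p_i$ and density $f_1$. The new partition is finite, and by Observation \ref{obs:affine} the length grows by at most $\mu(T_r)d^2/(2s)$, which tends to zero as $r\to\infty$.
\end{remark}

\subsection{Formulas for the cost and affine invariance}

The cost is usually computed by optimizing the weights and the densities separately, one family at a time \cite{TS,SG}. We treat all parameters and all three families with one use of $\ln t\leq t-1$. The device is the moment matching from the textbook proof that Gaussians maximize entropy \cite{CT}, which also underlies \cite[Proposition 2.2]{TS}. Only the arrangement is ours.

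To evaluate a given code, integrate the identity $\|y\|_S^2=\tr(S^{-1}yy^T)$ with $y=x-\m_U$, and use Observation \ref{obs:affine} to move the center to $c$. This gives
\begin{equation}\label{eq:one}
-\int\ln\Nor(c,S)\,d\mu_U=\tfrac12\ln\det(2\pi S)+\tfrac12\tr(S^{-1}\Sigma_U)+\tfrac12\|\m_U-c\|_S^2 .
\end{equation}
The right side depends on $\mu_U$ only through its mean and covariance, so \eqref{eq:one} contains \cite[Theorem 2.1]{TS}. From now on $w_i=\mu(U_i)$ and $D_i=\tr\Sigma_i$.

\begin{theorem}\label{thm:cost}
Let $\F$ be $\G$, $\Sph$ or $\G_\Sigma$, and let $S_i$ be respectively $\Sigma_i$, $\frac{D_i}{N}\I$ or $\Sigma$. If all $S_i$ are invertible, then the unique shortest code for $\U$ has weights $w_i$ and densities $g_i=\Nor(\m_i,S_i)$, and
\begin{align*}
h_\mu(\G;\U)&=\tfrac N2\ln(2\pi e)+\sum_{i=1}^k w_i\big[-\ln w_i+\tfrac12\ln\det\Sigma_i\big],\\
h_\mu(\Sph;\U)&=\tfrac N2\ln(2\pi e/N)+\sum_{i=1}^k w_i\big[-\ln w_i+\tfrac N2\ln D_i\big],\\
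h_\mu(\G_\Sigma;\U)&=\tfrac12\ln\det(2\pi\Sigma)+\sum_{i=1}^k w_i\big[-\ln w_i+\tfrac12\tr(\Sigma^{-1}\Sigma_i)\big].
\end{align*}
If some $S_i$ is singular, the formulas hold with both sides equal to $-\infty$.
\end{theorem}

\begin{proof}
Take any code $(p_i,f_i)$ and put $\varphi_i=\ln\frac{p_if_i}{w_ig_i}$. In the three cases $\varphi_i$ is respectively a polynomial of degree at most two, an affine function plus a multiple of $\|x\|^2$, and an affine function. By the choice of $S_i$, every function of the relevant kind has the same mean under $\mu_{U_i}$ as under $g_i$. Therefore
$$
L(w,g)-L(p,f)=\sum_{i=1}^k\int w_ig_i\,\varphi_i\,dx\leq\sum_{i=1}^k\int(p_if_i-w_ig_i)\,dx=0,
$$
with equality only if $p_if_i=w_ig_i$ for all $i$, that is $p_i=w_i$ and $f_i=g_i$. The value of $L(w,g)$ is given by \eqref{eq:one}. If $S_i$ is singular, use $\Nor(\m_i,S_i+t\I)$ in \eqref{eq:one} and let $t\to0^+$. The trace stays at most $N$ and the determinant tends to zero.
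\end{proof}

\begin{corollary}
Gaussian clustering is affine invariant. More precisely, if an invertible map $x\mapsto Ax+b$ is applied to the measure and to the clusters, then the $\G$-cost of every partition changes by the same number $\ln|\det A|$.
\end{corollary}

\begin{proof}
The masses are unchanged and $\Sigma_i$ becomes $A\Sigma_iA^T$.
\end{proof}

\subsection{Exact gluing criteria and the best constant}

For completeness we derive the exact criteria \cite[Theorems 4.1--4.3]{TS}. Once Theorem \ref{thm:cost} is known, the computation is the same as there. For two clusters $U_1,U_2$ of a partition of finite cost we put
$$
\alpha=\frac{w_1}{w_1+w_2},\quad \beta=\frac{w_2}{w_1+w_2},\quad v=\m_1-\m_2,\quad H=-\alpha\ln\alpha-\beta\ln\beta .
$$
By $\Delta(\F)$ we denote the increase of the cost caused by gluing $U_1$ and $U_2$, divided by $w_1+w_2$. This is the normalized $\F$-divergence of \cite{TS}.

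\begin{proposition}\label{prop:exact}
We have
\begin{align*}
\Delta(\G)&=\tfrac12\ln\big(1+\alpha\beta\|v\|_{\Sigma_1}^2\big)-H\qquad\text{if }\Sigma_1=\Sigma_2,\\
\Delta(\Sph)&=\tfrac N2\ln\frac{\alpha D_1+\beta D_2+\alpha\beta\|v\|^2}{D_1^\alpha D_2^\beta}-H,\\
\Delta(\G_\Sigma)&=\tfrac12\alpha\beta\|v\|_\Sigma^2-H.
\end{align*}
Thus keeping the clusters apart is strictly cheaper if and only if, respectively,
\begin{align*}
\alpha\beta\|v\|_{\Sigma_1}^2&>e^{2H}-1,\\
\alpha\beta\|v\|^2&>e^{2H/N}D_1^\alpha D_2^\beta-\alpha D_1-\beta D_2,\\
\alpha\beta\|v\|_\Sigma^2&>2H.
\end{align*}
\end{proposition}

\begin{proof}
The union has mean $\m_1-\beta v=\m_2+\alpha v$, so its covariance is
$$
\alpha(\Sigma_1+\beta^2vv^T)+\beta(\Sigma_2+\alpha^2vv^T)=\alpha\Sigma_1+\beta\Sigma_2+\alpha\beta vv^T .
$$
Substitute this in Theorem \ref{thm:cost}. The terms $-w_i\ln w_i$ contribute $-H$. In the first case we also use $\det(\Sigma_1+\alpha\beta vv^T)=(1+\alpha\beta\|v\|_{\Sigma_1}^2)\det\Sigma_1$.
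\end{proof}

\begin{remark}\label{rem:corr}
The factor $\alpha\beta$ is missing from the final inequality of \cite[Theorem 4.2]{TS}, and the factor $\frac12$ from \cite[Theorem 4.3]{TS}. For example, for two atoms of mass $\frac12$ at $0,2\in\R$ and $\Sigma=1$, gluing changes the cost by $\frac12-\ln2<0$, whereas the formula printed there gives $1-\ln2>0$. The second slip does not invalidate the reduction theorem, but it means that its constant can be improved.
\end{remark}

\begin{corollary}
Theorem \ref{thm:main} remains true for $\e=\sqrt{2\ln16}$, and none of its three parts is true for a larger $\e$.
\end{corollary}

\begin{proof}
We need the inequality $H\geq\alpha\beta\ln16$ of Tops\o e \cite{To}, which is also \cite[Lemma 4.1]{TS}. It too follows from $(x+y)^2\geq4xy$, now written as $\frac1x+\frac1y\geq\frac4{x+y}$:
$$
\frac H{\alpha\beta}=\int_0^1\Big(\frac1{1-t\beta}+\frac1{1-t\alpha}\Big)dt\geq\int_0^1\frac{4\,dt}{2-t}=\ln16,
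$$
with equality exactly when $\alpha=\beta=\frac12$. By Proposition \ref{prop:exact},
$$
\Delta(\G_\Sigma)\leq\tfrac12\alpha\beta\big(\|v\|_\Sigma^2-2\ln16\big).
$$
This proves a) with the new constant, and b) and c) follow as before.

If $\e>\sqrt{2\ln16}$, take $\Sigma=\I$ and two atoms of mass $\frac12$ whose distance lies strictly between $\sqrt{2\ln16}$ and $\e$. Let $V$ be the segment joining them. Then $\Delta(\G_\Sigma)>0$, so two clusters are strictly cheaper than one, contrary to each of a), b) and c).
\end{proof}

\end{document}
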